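# How many candidate models can a sequential optimal design afford? Uniform efficiency in normal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential design can be nearly as efficient as the optimal design for the unknown true model in a list of $K$ candidates. The available guarantees need a margin between the true model and its rivals, and they are not uniform in the parameters. We study what remains possible without a margin, for normal linear models with known variance, approximate designs and the $D$-criterion. One estimate is reported for each candidate, and efficiency is measured by the worst-case mean squared error in the metric of the true model's optimal information matrix.

Suppose that every candidate has between $p$ and $2p$ parameters and that $p\to\infty$. A fixed design can guarantee only efficiency $1/K$. Procedures that mix the candidates' optimal designs and a uniform design, as the algorithm of Ai, Dette, Liu and Yu does, can guarantee efficiency tending to one for all lists if and only if $K=o(\sqrt p)$. With arbitrary designs, $K=o(p)$ is necessary and $K=o(p/\log^{20}p)$ is sufficient. These statements follow from non-asymptotic bounds for candidates of arbitrary dimensions $p_l$, which are governed by $\sum_l p_l^{-1/2}$ and $\sum_l p_l^{-1}$, respectively.

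## 1 Introduction

An optimal design is tailored to one regression model and can be useless for another (Pukelsheim, 2006). When several models are plausible, the classical remedy is a compromise design (Läuter, 1974; Dette, 1990; Atkinson, 2008). An alternative is to run the experiment in stages and to move towards the optimal design of the model favoured by the data (Hill et al., 1968; Biswas and Chaudhuri, 2002; May and Tommasi, 2014).

Ai et al. (2023) treat the optimal designs of the $K$ candidates as the arms of a bandit. Each stage mixes one of them with a uniform design. They assume that a model selection rule prefers the true model to its rivals by a margin $\alpha$. They then bound the expected loss of efficiency after $T$ stages by $O(\alpha^{-2}(K+\log T)/T)$, or by $O(\alpha^{-2}K\log T/T)$ when some models cannot be checked in every stage. The theory of instance-optimal sequential decisions (Graves and Lai, 1997; Dong and Ma, 2023) likewise keeps the true parameter fixed while the sample size grows.

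No positive margin holds uniformly over linear candidates, since all of them contain functions arbitrarily close to zero. Pointwise statements about model selection can be misleading in such situations (Leeb and Pötscher, 2005), and in the simulations of Dette and Kwiecien (2004) fixed designs beat a sequential one. This raises two questions. Can a sequential design match the oracle uniformly in the parameters? Is anything lost by building it only from the candidates' optimal designs and a uniform design?

**Our contribution:** We answer both questions for normal linear models with known variance and the $D$-criterion. If efficiency is computed from the information matrix of the realized design, no procedure can guarantee more than $1/K$ (Example 1). The answer changes if efficiency is computed from the actual estimation error. The *price* of a list is the smallest factor by which the worst-case error must exceed that of the oracle (Definition 1). For candidates of dimensions $p_1,\dots,p_K$, the price of the least favourable list is as follows.

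| Procedures | Price |
|---|---|
| fixed designs | exactly $K$ |
| sequential mixtures of the optimal designs and a uniform design | of order $1+\sum_l p_l^{-1/2}$, if all $p_l\ge(\log\sum_j p_j)^{40}$ |
| all sequential designs | of order $1+\sum_l p_l^{-1}$, up to a logarithmic factor in the sum |

The upper bounds have leading constant arbitrarily close to one. They therefore give asymptotic efficiency with no separation, nesting or boundedness assumption on the candidates. The lower bound in the second row covers the algorithm of Ai et al. with any evaluation rule, any tuning and any estimator. The third row shows that other designs can handle nearly the square of the number of models that such mixtures can.

The closest techniques come from collaborative and multi-distribution learning (Blum et al., 2017; Chen et al., 2018; Nguyen and Zakynthinou, 2018; Haghtalab et al., 2022; Zhang et al., 2024). There, a predictor is made accurate under $K$ distributions by upweighting those on which it currently fails. We borrow this architecture. Those results concern bounded losses and give up constant or logarithmic factors in the leading term, so they do not yield efficiency tending to one. The exponent $1/2$ in the second row comes from the classical rate for detecting a signal in $p$ dimensions (Ingster and Suslina, 2003; Baraud, 2002). Other borrowed ideas are credited in Remark 3.

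## 2 Preliminaries

### 2.1 Problem setup

A run at a point $x$ of a compact design space $\mathcal X$ gives a normal response with mean $f(x)$ and known variance $\sigma^2$. Errors are independent. The list $\mathcal M=\{M_1,\dots,M_K\}$ has $K\ge2$ members. Model $M_l$ states that $f$ belongs to
$$V_l=\{\beta^\top\varphi_l:\beta\in\mathbb R^{p_l}\},$$
where $\varphi_l$ is a vector of linearly independent continuous functions. The spaces may overlap in any way. We put
$$\bar p=\sum_l p_l,\qquad S_{1/2}=\sum_l p_l^{-1/2},\qquad S_1=\sum_l p_l^{-1}.$$

A design $\xi$ is a probability measure with finite support. Write $I_l(\xi)=\int\varphi_l\varphi_l^\top d\xi$ and $\|h\|_\xi^2=\int h^2d\xi$. Let $\xi_l^*$ be a $D$-optimal design for $M_l$ with at most $p_l^2$ support points; such a design exists (Pukelsheim, 2006, Chapter 8). The theorem of Kiefer and Wolfowitz (1960) states that
$$\psi_l(x):=\varphi_l(x)^\top I_l(\xi_l^*)^{-1}\varphi_l(x)\le p_l\qquad(x\in\mathcal X).\tag{2.1}$$

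The loss of an estimate $\hat f=\hat\beta^\top\varphi_l$ in model $M_l$ is
$$\|\hat f-f\|_{\xi_l^*}^2=(\hat\beta-\beta)^\top I_l(\xi_l^*)(\hat\beta-\beta).$$
It does not depend on the parametrization. An oracle who knows the model takes $n$ runs from $\xi_l^*$, uses least squares, and has risk $\sigma^2p_l/n$. By Lemma 1 in the Appendix, no sequential design and estimator have a smaller maximal risk.

### 2.2 Multi-stage designs

A *sample of size $a$ from $\xi$* uses the fraction $a$ of the $n$ runs. It consists of independent averages
$$y(x)\sim\mathcal N\big(f(x),\ \sigma^2/\{na\,\xi(x)\}\big),\qquad x\in\operatorname{supp}\xi .$$
A *procedure* takes a bounded number of samples whose sizes add up to at most one. Each design and size may depend on earlier data and on auxiliary randomization. We write $\Lambda$ for the sum of the measures $a\xi$ over all samples.

At the end, the procedure reports an estimate $\hat f_l\in V_l$ for every candidate. As in the usual notion of design efficiency, only the estimate in the true model is scored.

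**Definition 1.** The *price* of a procedure is
$$\rho=\max_l\ \sup_{f\in V_l}\ \frac{\mathbb E_f\|\hat f_l-f\|_{\xi_l^*}^2}{\sigma^2p_l/n},$$
and $1/\rho$ is its *uniform efficiency*.

By the arithmetic–geometric mean inequality, the mean squared error matrix $\Sigma$ of $\hat\beta$ then satisfies
$$(\det\Sigma)^{1/p_l}\le\rho\,\big[\det\{\sigma^2I_l(\xi_l^*)^{-1}/n\}\big]^{1/p_l}$$
at every parameter value. So the $D$-efficiency computed from $\Sigma$ is at least $1/\rho$.

A procedure is *hybrid* if every sample comes from a convex combination of $\xi_1^*,\dots,\xi_K^*$ and a uniform design $\xi_{\rm unif}$. The algorithm of Ai et al. (2023) is of this type. In our lower bounds, $\mathcal X$ is finite and $\xi_{\rm unif}$ is uniform on $\mathcal X$. Our upper bounds do not use $\xi_{\rm unif}$.

We write
$$\rho_{\rm fix}(\mathcal M),\qquad\rho_{\rm hyb}(\mathcal M),\qquad\rho_{\rm all}(\mathcal M)$$
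for the infimum of the price over fixed designs, hybrid procedures and all procedures. Since the $V_l$ are linear spaces, these numbers do not depend on $\sigma^2/n$. From now on we take $\sigma^2/n=1$. A sample of size $a$ from $\xi$ is then $y=f+a^{-1/2}\zeta$, with $\zeta$ standard normal in the Euclidean space $L^2(\xi)$.

**Example 1.** Let $\mathcal X$ be a union of disjoint sets $B_l$ with $|B_l|=p_l$, and let $V_l$ consist of all functions that vanish outside $B_l$. Then $\xi_l^*$ is uniform on $B_l$, and $\psi_l=p_l1_{B_l}$.

Every fixed design gives some $B_l$ weight at most $1/K$, so Lemma 1 gives $\rho_{\rm fix}\ge K$. This is the worst case, because $K^{-1}\sum_l\xi_l^*$ with least squares has price at most $K$ for every list.

The $D$-efficiency of $\Lambda$ in $M_l$ is at most $\Lambda(B_l)$. For any procedure, some $l$ has $\mathbb E_0\Lambda(B_l)\le1/K$. By continuity, nearly the same bound holds at small nonzero $f\in V_l$. Thus guarantees on the information matrix, such as those of Ai et al., cannot be made uniform beyond $1/K$.

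## 3 Sequential designs by reweighting

In Example 1 the design is poor for a small $f$, but such an $f$ is well estimated by zero. More generally, a wrong model is harmless if its squared bias is small compared with the oracle risk. Our algorithm therefore does not try to identify the true model. It searches for a design and a working model whose fit is accurate in the loss of each candidate.

Fix $\varepsilon\in(0,1/6]$ and a large integer $N\ge\bar p$, and put $L=\log N$. We allow a total size larger than one and rescale afterwards (Remark 1).

Every model with $p_l<L^{20}$ receives its own sample of size one from $\xi_l^*$, is estimated by least squares, and is removed from the list. In the rest of this section, $K$, $S_1$ and $S_{1/2}$ refer to the remaining models, if there are any. Put
$$J=\lceil8L\rceil,\quad H=4J/\varepsilon,\quad T=\lceil HL/\varepsilon^2\rceil,\quad s=\varepsilon/T,\quad s'=s+L^5S_1.\tag{3.1}$$

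The algorithm has two versions. Each uses designs $\xi_l$, the norms $\|\cdot\|_l$ of $L^2(\xi_l)$, the orthogonal projections $\Pi_l$ of $L^2(\xi_l)$ onto $V_l$, and maps $Q_l$.

* In the *hybrid version*, $\xi_l=\xi_l^*$ and $Q_l=\Pi_l$.
* In the *free version*, $\xi_l$ is $(1-\varepsilon)\xi_l^*$ plus $\varepsilon$ times the uniform distribution on $\operatorname{supp}\xi_l^*$, and $Q_l$ is the identity.

Round $t$ produces a design $\mu_t$ and a working model $j_t$. Let $P_t$ be the orthogonal projection of $L^2(\mu_t)$ onto $V_{j_t}$. For a fresh sample $y$ of size $a$ from $\mu_t$,
$$\mathbb E\|Q_l(P_ty-f)\|_l^2=b_{t,l}+v_{t,l}/a,\tag{3.2}$$
where
$$b_{t,l}=\|Q_l(P_tf-f)\|_l^2,\qquad v_{t,l}=\mathbb E\|Q_lP_t\zeta\|_l^2 .$$

The variances $v_{t,l}$ are known. The biases $b_{t,l}$ are checked by *audits* of a pilot fit $g_t$. An audit computes estimates $A$ of $\|Q_l(g_t-f)\|_l^2$. We say that $A$ *raises an alarm* if
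$$A-v_{t,l}/s'>\varepsilon p_l .$$

**Free audit of $M_l$.** Put $\delta=p_l/L^6$. For $i=1,\dots,N^4$, draw $x_i$ independently from $\xi_l$ and take a sample $y_i$ of size $L^{16}/(ip_l)$ at the single point $x_i$. Flag $M_l$ if
$$A=\delta\cdot\#\{i:(g_t(x_i)-y_i)^2>i\delta\}$$
raises an alarm.

**Hybrid audit of $M_l$.** Put $u_l=1/(\varepsilon\sqrt{p_l})$ and $m=\lceil\log_2L\rceil$. For $i=0,\dots,m$, let $y_{l,i}$ be a sample of size $2^iu_l$ from $\xi_l^*$. It is taken when first requested and reused in later rounds. Examine
$$A_i=\|\Pi_l(g_t-y_{l,i})\|_l^2-p_l/(2^iu_l),\qquad i=0,1,\dots,m,$$
in this order, and stop at the first one that raises no alarm. Flag $M_l$ if all of them raise an alarm.

To limit the cost of hybrid audits, group the models by the value of $\lfloor\log_2p_l\rfloor$. The samples $y_{l,i}$ of a group $G$ may have total size at most
$$60\sum_{l\in G}u_l+L^{-2}+L^7S_1.\tag{3.3}$$
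A request that would exceed this allowance is refused, and that audit ends without a flag.

**Algorithm 1.** Start with $w_{1,l}=1/K$. For $t=1,\dots,T$, carry out the following steps.

1. **Selection step.**
   * Put $q_{t,l}=(1-\varepsilon)w_{t,l}+\varepsilon/(p_lS_1)$ and $\mu_t=\sum_lq_{t,l}\xi_l$. Take a sample $y$ of size $s$ from $\mu_t$.
   * Compute $D_j=\min_{v\in V_j}\|y-v\|_{\mu_t}^2+p_j/s$ and $\tau_j=L^3\sqrt{p_j}$.
   * Let $j_t$ have the smallest dimension among all $j$ with $D_j-\tau_j\le\min_i(D_i+\tau_i)$.
2. **Evaluation step.**
   * Take a sample $y'$ of size $s'$ from $\mu_t$ and put $g_t=P_ty'$.
   * Audit, in a fixed order, every $M_l$ with $v_{t,l}\le Hp_l$.
   * A flag on $M_l$ is *upheld* if the flagged models of dimension at least $p_l$ have total $w_t$-weight at most $\varepsilon/H$.
3. **Updating step.**
   * Put $c_{t,l}=H$ if $M_l$ has an upheld flag, and $c_{t,l}=\min(H,v_{t,l}/p_{j_t})$ otherwise.
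   * Let $w_{t+1}$ be the probability vector proportional to $w_{t,l}(1+\varepsilon)^{c_{t,l}/H}$.

**Final stage.** Draw $t_0,\dots,t_J$ independently and uniformly from $\{1,\dots,T\}$. Take a main sample $y^{(0)}$ of size one from $\mu_{t_0}$. For $i=1,\dots,J$, take a reserve sample $y^{(i)}$ of size $\varepsilon/J$ from $\mu_{t_i}$. For every $l$, take a sample of size $\varepsilon/K$ from $\xi_l$, and let $\tilde f_l$ be its projection onto $V_l$.

**Output for $M_l$.** Put $i=0$ if $c_{t_0,l}<H$. Otherwise let $i\ge1$ be the first index with $c_{t_i,l}\le4$. Report the point nearest to $\Pi_lP_{t_i}y^{(i)}$ in the ball $\{v\in V_l:\|v-\tilde f_l\|_l\le N^2\}$. If there is no such index, report $\tilde f_l$.

**Remark 1.** Suppose that a scheme always has total size at most $a$ and has risk at most $cp_l$ on each $V_l$. Divide all sizes by $a$, apply the scheme to the data divided by $\sqrt a$, and multiply its estimates by $\sqrt a$. The result is a procedure with price at most $ac$.

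**Remark 2.** To run the algorithm with exact designs, round all replication numbers up and add artificial noise to restore the nominal variances. The number of extra runs is bounded independently of $n$, so their effect on the price vanishes as $n\to\infty$. Conversely, a single run is a sample of size $1/n$ from a one-point design. Lower bounds on $\rho_{\rm all}$ therefore cover all exact sequential designs.

**Remark 3.** The update is the multiplicative weights rule (Freund and Schapire, 1999), and the selection rule follows the idea of Lepski (1990). Estimating the loss of a fit from independent data is standard for adaptive confidence sets (Robins and van der Vaart, 2006). The free audit is a form of precision sampling (Andoni et al., 2011). The reuse of data in the hybrid audit is justified by a counting argument from adaptive data analysis (Blum and Hardt, 2015; Dwork et al., 2015).

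## 4 Theoretical results

### 4.1 Asymptotic properties

Let $\rho_{\rm hyb}(K,p)$ and $\rho_{\rm all}(K,p)$ be the suprema of the two prices over all design spaces and all lists of $K$ models with $p\le p_l\le2p$. The corresponding supremum for fixed designs is $K$, by Example 1.

**Theorem 1.** *Let $K=K(p)\ge2$ and $p\to\infty$.*

*(a) $\rho_{\rm hyb}(K,p)\to1$ if and only if $K=o(\sqrt p)$.*

*(b) $\rho_{\rm all}(K,p)\to1$ if $K=o(p/\log^{20}p)$, and only if $K=o(p)$.*

The thresholds have a simple explanation. For each candidate, one must rule out a hidden bias whose squared norm is comparable with the oracle risk $p$. A sample spread over the whole of $\xi_l^*$ leads to a chi-square test with $p$ degrees of freedom, which needs a fraction of order $p^{-1/2}$ of the runs. Replicating randomly chosen points, with very unequal precisions, needs only a fraction $p^{-1}$ up to logarithms.

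### 4.2 Bounds for finite dimensions

The first result gives the limits for all procedures in each class.

**Theorem 2.** *Let $p_1,\dots,p_K$ be positive integers.*

*(a) The list in Example 1 satisfies*
$$\rho_{\rm hyb}\ge\frac{S_{1/2}}{128},\qquad\rho_{\rm all}\ge\frac{S_1}{8}.$$

*(b) If $p_l\ge2p_1$ for all $l\ge2$, there is a list with these dimensions such that*
$$\rho_{\rm hyb}\ge1+\frac1{400}\sum_{l\ge2}p_l^{-1/2},\qquad\rho_{\rm all}\ge1+\frac1{16}\sum_{l\ge2}p_l^{-1}.$$

The two versions of Algorithm 1 give the following bounds in the other direction.

**Theorem 3.** *There is an absolute constant $C$, and for each $\varepsilon\in(0,1]$ a constant $C_\varepsilon$, such that every list of linear models satisfies*
$$\rho_{\rm all}(\mathcal M)\le1+\varepsilon+C_\varepsilon(\log\bar p)^{20}S_1,$$
$$\rho_{\rm hyb}(\mathcal M)\le1+\varepsilon+\frac C\varepsilon S_{1/2}+C_\varepsilon(\log\bar p)^{20}S_1.$$

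If all $p_l\ge(\log\bar p)^{40}$, then $(\log\bar p)^{20}S_1\le S_{1/2}$. Since every price is at least one, the largest hybrid price among lists with such dimensions is $1+S_{1/2}$ up to absolute constants.

**Remark 4.** The three classes separate on a single list. In Example 1, take $p_l=p$ and $K=\lceil p^{3/4}\rceil$. The best uniform efficiency is of order $p^{-3/4}$ for fixed designs and of order $p^{-1/4}$ for hybrid procedures. It tends to one for unrestricted procedures.

## 5 Concluding remarks

A sequential design can match the oracle without any margin, provided that the list is short relative to the dimension of its members. For small models the conclusion is negative. With $K$ candidates of dimension $p$, no procedure can guarantee a uniform efficiency above $8p/K$, however many runs are available.

The threshold for hybrid procedures is exact. For unrestricted procedures, a logarithmic gap remains. We have not optimized the exponent 20 or the constants, and Algorithm 1 is meant to establish attainability rather than to be used at moderate dimensions. We also do not determine the exact rate at which the price tends to one.

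Unknown variance and nonlinear candidates are not covered. Other criteria would need further assumptions. For instance, two parametrizations of one linear space can have different $A$-optimal designs, although no data can distinguish them.

## Appendix: Technical details

### A.1 Proof of the result in Section 4.1

*Proof of Theorem 1.* We have $S_{1/2}\le K/\sqrt p$ and $S_1\le K/p$. If $K\le p$, then $\log\bar p=O(\log p)$. Both sufficiency statements follow from Theorem 3 by letting first $p\to\infty$ and then $\varepsilon\to0$. Both necessity statements follow from Theorem 2(b), with $p_1=p$ and $p_l=2p$ for $l\ge2$. ∎

### A.2 Proof of the results in Section 4.2

#### A.2.1 Proof of Theorem 2

The first lemma shows that an efficient procedure must concentrate its runs where they are useful for the true model.

**Lemma 1.** *For every procedure and every $l$,*
$$\sup_{f\in V_l}\frac{\mathbb E_f\|\hat f_l-f\|_{\xi_l^*}^2}{p_l}\ \ge\ \frac{p_l}{\sup_{f\in V_l}\mathbb E_f\int\psi_l\,d\Lambda}\ \ge\ 1.$$

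*Proof.* Choose coordinates in which $I_l(\xi_l^*)$ is the identity, and use the prior $\beta\sim\mathcal N(0,\theta\,\mathrm{Id})$. The sampling rule contributes a factor to the likelihood that is free of $\beta$. So the posterior is normal with covariance $(\theta^{-1}\mathrm{Id}+\int\varphi_l\varphi_l^\top d\Lambda)^{-1}$. The trace of this matrix is at least $p_l^2/(p_l/\theta+\int\psi_l\,d\Lambda)$. Apply Jensen's inequality and let $\theta\to\infty$. The second inequality follows from (2.1). ∎

The second lemma shows that the procedure must also watch every region where a signal could hide.

**Lemma 2.** *Suppose that $\xi_l^*$ gives weight $1/p_l$ to each point of a set $B$, and that $V_l$ contains all functions vanishing outside $B$. Then a procedure with price $\rho$ satisfies, for every $f_0\in V_l$,*
$$\mathbb E_{f_0}\Lambda(B)\ge\frac{|B|}{8\rho p_l^2}.$$
*If each of its designs gives equal weights to the points of $B$, then*
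$$\mathbb E_{f_0}\Lambda(B)\ge\frac{|B|^{3/2}}{128\rho p_l^2}.$$

*Proof.* Fix $a>\mathbb E_{f_0}\Lambda(B)$. Consider alternatives $f_0+h$, where $h=\pm\theta$ at each point of $B$ and $h=0$ elsewhere. They all lie at distance $\Delta$ from $f_0$, where $\Delta^2=\theta^2|B|/p_l$. Let $\mathbb P_0$ be the law of the experiment under $f_0$, and let $\bar{\mathbb P}$ be a mixture of its laws under such alternatives.

If an estimate is at distance $r$ from $f_0$, its loss at each alternative is at least $(\Delta-r)^2$. Since $r^2+(\Delta-r)^2\ge\Delta^2/2$, we obtain
$$\rho p_l\ge\frac{\Delta^2}{4}\int\min(d\mathbb P_0,d\bar{\mathbb P}).\tag{A.1}$$

For the first claim, take $h=\theta1_B$ with $\theta^2=1/a$. The Kullback–Leibler divergence of $\mathbb P_0$ from $\bar{\mathbb P}$ is $\theta^2\mathbb E_{f_0}\Lambda(B)/2\le1/2$. By Pinsker's inequality, the integral in (A.1) is at least $1/2$. Hence $a\ge|B|/(8\rho p_l^2)$.

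For the second claim, take independent uniform signs and $\theta^2=\sqrt{|B|}/(16a)$. Stop the experiment just before any sample that would bring $\Lambda(B)$ above $4a$. By Markov's inequality, no stopping occurs with $\mathbb P_0$-probability at least $3/4$.

In the stopped experiment, let $R_h$ be the likelihood ratio of $f_0+h$ to $f_0$. For two independent draws $h$ and $h'$,
$$R_hR_{h'}=R_{h+h'}\exp\Big(\int hh'\,d\Lambda\Big)\le R_{h+h'}\,e^{Z_+/4},$$
where $Z=\theta^{-2}|B|^{-1/2}\sum_{x\in B}h(x)h'(x)$. Here we used that $\Lambda$ is uniform on $B$.

The variable $Z$ is a standardized sum of independent signs, and $e^z-1\le z+2(\cosh z-1)$. Therefore the chi-square divergence of the stopped mixture from the stopped null law is at most
$$\mathbb Ee^{Z_+/4}-1\le\tfrac14\mathbb EZ_++\mathbb E\cosh(Z/4)-1\le\tfrac18+e^{1/32}-1<\tfrac14 .$$
Their total variation distance is thus at most $1/4$.

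The stopped and original experiments agree when no stopping occurs. So the integral in (A.1) is at least $3/4-1/4=1/2$, which gives $a\ge|B|^{3/2}/(128\rho p_l^2)$. In both cases, let $a$ decrease to $\mathbb E_{f_0}\Lambda(B)$. ∎

*Proof of Theorem 2.* (a) Every hybrid design is uniform within each $B_l$. Apply Lemma 2 with $f_0=0$ and $B=B_l$, and use $\sum_l\Lambda(B_l)\le1$.

(b) Let $\mathcal X$ be a union of disjoint sets with $|B_1|=p_1$ and $|B_l|=p_l-p_1\ge p_l/2$ for $l\ge2$. Let $V_l$ consist of all functions vanishing outside $B_1\cup B_l$. Then $\xi_l^*$ is uniform on $B_1\cup B_l$, and hybrid designs are again uniform within each set.

Consider a procedure with price $\rho$, and let $\eta>0$. Lemma 1 gives $f_0\in V_1$ with $\mathbb E_{f_0}\Lambda(B_1)\ge1/\rho-\eta$. This $f_0$ belongs to every $V_l$, so Lemma 2 gives
$$1\ge\frac1\rho-\eta+\sum_{l\ge2}\frac1{16\rho p_l}.$$
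For a hybrid procedure, the summands can be replaced by $2^{-3/2}/(128\rho\sqrt{p_l})\ge1/(400\rho\sqrt{p_l})$. Let $\eta\to0$ and multiply by $\rho$. ∎

#### A.2.2 Proof of Theorem 3

Until the last step, all models satisfy $p_l\ge L^{20}$, and $f\in V_k$ is the true function. The symbols $O$ and $o$ refer to $N\to\infty$ with $\varepsilon$ fixed, uniformly in the list and in $f$. In particular, $H=O(L)$ and $T,\,1/s=O(L^2)$.

"With high probability" means with probability $1-O(N^{-8})$, simultaneously for all rounds and models. There are $O(NL^2)$ pairs $(t,l)$, so a failure probability of $O(N^{-10})$ for each pair is enough.

We use two Gaussian inequalities. Let $Z$ be a centred normal vector whose covariance has trace $v$ and operator norm at most $\kappa$, and let $r$ be a fixed vector. Each of the bounds
$$2|\langle r,Z\rangle|\le\tfrac12\|r\|^2+4\kappa x,\qquad\big|\|Z\|^2-v\big|\le2\sqrt{\kappa vx}+2\kappa x\tag{A.2}$$
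holds with probability at least $1-2e^{-x}$. The first follows from the normal tail bound, and the second from Lemma 1 of Laurent and Massart (2000). We apply them with $x=10L$, conditionally on the past.

Since $\|h\|_{\mu_t}^2=\sum_lq_{t,l}\|h\|_l^2$ and each $Q_l$ is a contraction,
$$\sum_lq_{t,l}v_{t,l}\le p_{j_t},\qquad\sum_lq_{t,l}b_{t,l}\le\|P_tf-f\|_{\mu_t}^2 .\tag{A.3}$$
Write $h_{t,l}=Q_l(g_t-f)$.

**Lemma 3.** *With high probability,*
$$p_{j_t}\le p_k,\qquad\sum_lq_{t,l}b_{t,l}\le8L^3\sqrt{p_k},\tag{A.4}$$
*and every audited model satisfies*
$$\big|\|h_{t,l}\|_l^2-v_{t,l}/s'-b_{t,l}\big|\le\tfrac12b_{t,l}+o(p_l).\tag{A.5}$$

*Proof.* Work in $L^2(\mu_t)$. Let $P^{(j)}$ be the projection onto $V_j$, which has rank $p_j$ because $q_{t,j}>0$. Put $d_j=\|f-P^{(j)}f\|^2$. For $y=f+s^{-1/2}\zeta$,
$$D_j-\frac{\|\zeta\|^2}{s}=d_j+\frac2{\sqrt s}\langle f-P^{(j)}f,\zeta\rangle-\frac{\|P^{(j)}\zeta\|^2-p_j}{s}.$$
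By (A.2), the right side differs from $d_j$ by at most $d_j/2+O(L^{5/2}\sqrt{p_j})\le d_j/2+\tau_j$.

Since $d_k=0$, model $k$ satisfies the inequality in the selection step. Hence $p_{j_t}\le p_k$. The same inequality for $j_t$ gives $d_{j_t}/2-2\tau_{j_t}\le2\tau_k$, so $d_{j_t}\le8\tau_k$. Together with (A.3), this proves (A.4).

Given the past, $h_{t,l}$ is normal, and its mean has squared norm $b_{t,l}$. For an audited model, its covariance has trace
$$v_{t,l}/s'\le Hp_l/s=O(L^3p_l).\tag{A.6}$$
Since $\|Q_lP_th\|_l^2\le\|h\|_{\mu_t}^2/q_{t,l}$, the covariance has norm at most $1/(q_{t,l}s')\le p_l/(\varepsilon L^5)$. Now (A.2) gives (A.5), with remainder $O(p_lL^{-1/2})$. ∎

Suppose that a number $A$ satisfies
$$\big|A-\|h_{t,l}\|_l^2\big|\le O(L^{-4})\|h_{t,l}\|_l^2+o(p_l).\tag{A.7}$$
Then (A.5) and (A.6) imply
$$\tfrac13b_{t,l}-o(p_l)\le A-v_{t,l}/s'\le2b_{t,l}+o(p_l).\tag{A.8}$$
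The upper inequality in (A.8) needs only the upper bound on $A$ in (A.7).

**Lemma 4.** *In both versions there is a random variable $W\ge0$, independent of the randomness of the final stage, such that $\mathbb EW\le3\varepsilon p_k$ and the following hold with high probability.*

*(i) If $M_l$ is flagged in round $t$, then $b_{t,l}\ge\varepsilon p_l/5$.*

*(ii) If $M_k$ is audited and not flagged in round $t$, then $b_{t,k}\le4\varepsilon p_k+3W$.*

*Proof for the free version.* Take $W=0$. Condition on $h=h_{t,l}$, and put
$$\gamma=L^{-4},\qquad U=\int\min(h^2,N^4\delta)\,d\xi_l .$$
The error of $y_i$ has standard deviation $\gamma\sqrt{i\delta}/L$. Outside an event of probability at most $2N^4e^{-L^2/2}$, every such error is at most $\gamma\sqrt{i\delta}$ in absolute value. Then $A/\delta$ lies between the two counts
$$C_\pm=\#\{i:h(x_i)^2>(1\pm\gamma)^2i\delta\}.$$

For $z\ge0$, the number of $i\in\{1,\dots,N^4\}$ with $i<z$ is within one of $\min(z,N^4)$. Hence $\delta\,\mathbb EC_\pm=(1+O(\gamma))U+O(\delta)$. Each count is a sum of independent indicators. By Bernstein's inequality, $|C_\pm-\mathbb EC_\pm|\le\gamma\,\mathbb EC_\pm+O(L/\gamma)$ with probability $1-O(N^{-10})$. Since $\delta L/\gamma=p_l/L$, it follows that
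$$|A-U|\le O(\gamma)U+o(p_l).$$

Because $U\le\|h\|_l^2$, the upper inequality in (A.8) holds. This proves (i).

If there is no alarm, (A.6) gives $A=O(L^3p_l)$, and so $U=O(L^3p_l)$. Every support point of $\xi_l$ has weight at least $\varepsilon/N^2$. A support point with $h^2>N^4\delta$ would thus force $U\ge\varepsilon N^2p_l/L^6$, which is impossible for large $N$. Hence $U=\|h\|_l^2$, and the lower inequality in (A.8) proves (ii).

*Proof for the hybrid version.* All samples are supported on one finite set. Generate in advance the standardized errors at each of its points for every potential sample, whether or not that sample is later taken. Put
$$z_{l,i}=\Pi_l(y_{l,i}-f),\qquad W_{l,i}=\|z_{l,i}\|_l^2-p_l/(2^iu_l).$$
Then
$$A_i=\|h_{t,l}\|_l^2-2\langle h_{t,l},z_{l,i}\rangle_l+W_{l,i}.\tag{A.9}$$

The $W_{l,i}$ are independent and distributed as $2^{-i}\varepsilon\sqrt{p_l}\,(\chi^2_{p_l}-p_l)$. They have mean zero and variance $2\cdot4^{-i}\varepsilon^2p_l^2$. Thus $W=\max_i|W_{k,i}|$ satisfies $\mathbb EW\le2\sqrt2\,\varepsilon p_k\le3\varepsilon p_k$.

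*The cross term.* Because the samples are reused, $h_{t,l}$ may depend on $z_{l,i}$. Fix $l$ and condition on all errors except those of $y_{l,0},\dots,y_{l,m}$. These samples affect a round only through the first index $i$ at which $A_i$ raises no alarm, or the absence of such an index. This leaves $m+2$ possibilities per round. So $h_{t,l}$ belongs to a set of at most $(m+2)^T$ vectors, and this set is independent of the $z_{l,i}$.

For a fixed vector $h$, the probability that $|\langle h,z_{l,i}\rangle_l|>L^2\|h\|_l/\sqrt{u_l}$ is at most $2e^{-L^4/2}$. Since $T\log(m+2)=O(L^3)$, a union bound shows that, with high probability,
$$2|\langle h_{t,l},z_{l,i}\rangle_l|\le L^{-4}\|h_{t,l}\|_l^2+L^8\varepsilon\sqrt{p_l}\qquad\text{for all }i.$$
The last term is at most $\varepsilon p_l/L^2$. By (A.9), the number $A_i-W_{l,i}$ satisfies (A.7), and hence (A.8). In particular,
$$A_i\text{ raises an alarm and }b_{t,l}<\varepsilon p_l/5\quad\Longrightarrow\quad W_{l,i}>\varepsilon p_l/2.\tag{A.10}$$

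Since $2^m\ge L$, (A.2) gives $W_{l,m}=o(p_l)$ with high probability. So (A.10) with $i=m$ proves (i). Statement (ii) follows from the lower inequality in (A.8), once we show that no request is refused in the group $G$ containing $k$.

*The allowance.* Call $l\in G$ *biased* if $b_{t,l}\ge\varepsilon p_l/5$ in some round. In such a round, $q_{t,l}b_{t,l}\ge\varepsilon^2/(5S_1)$. By (A.4), there are $O(TL^3\sqrt{p_k}\,S_1)$ biased models. Each requests a total size of at most $2^{m+1}u_l=O(L/\sqrt{p_k})$. Together they request $O(L^6S_1)$, which is at most $L^7S_1$ for large $N$.

By (A.10), any other $l\in G$ requests a total size of at most $u_lX_l$, where
$$X_l=1+\sum_{i<m}2^{i+1}\,1\{W_{l,i}>\varepsilon p_l/2\}\le4L.$$
The $X_l$ are independent. Chebyshev's inequality gives $\mathbb EX_l\le1+\sum_i2^{i+1}\cdot8\cdot4^{-i}\le33$.

Independent variables $Y_l\in[0,b]$ satisfy $\sum_lY_l\le(e-1)\sum_l\mathbb EY_l+bx$ with probability at least $1-e^{-x}$. This follows from Markov's inequality and $e^z\le1+(e-1)z$ on $[0,1]$. Since $u_l\le1/(\varepsilon L^{10})$, we obtain, with high probability,
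$$\sum_{l\in G}u_lX_l\le60\sum_{l\in G}u_l+\frac{40}{\varepsilon L^{8}}\le60\sum_{l\in G}u_l+L^{-2}.$$
All requests from $G$ therefore fit within (3.3), and none is refused. ∎

**Lemma 5.** *For every $l$ and all data, $T^{-1}\sum_tc_{t,l}\le1+6\varepsilon$.*

*Proof.* The upheld flags have total $w_t$-weight at most $\varepsilon/H$. To see this, apply the definition to an upheld flag of smallest dimension. Hence (A.3) gives
$$\sum_jw_{t,j}c_{t,j}\le\varepsilon+\frac1{1-\varepsilon}\le1+3\varepsilon .$$
Since $(1+\varepsilon)^z\le1+\varepsilon z$ on $[0,1]$, the sum of the unnormalized weights grows by a factor of at most $\exp\{\varepsilon(1+3\varepsilon)/H\}$ per round. Comparing this sum with the weight of $l$ gives
$$\frac{\log(1+\varepsilon)}{H}\sum_tc_{t,l}\le\log K+\frac{T\varepsilon(1+3\varepsilon)}{H}.$$
Now use $\log(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ and $H\log K\le\varepsilon^2T$. The average is at most $(1+\varepsilon)(1+4\varepsilon)\le1+6\varepsilon$. ∎

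*Proof of Theorem 3.* Let $\mathcal G$ be the event on which the conclusions of Lemmas 3 and 4 hold.

*Flags on the true model.* On $\mathcal G$, every flagged model with $p_l\ge p_k$ has $b_{t,l}\ge\varepsilon p_k/5$. By (A.4), these models have total $w_t$-weight $O(L^3/\sqrt{p_k})=O(L^{-7})$. This is less than $\varepsilon/H$ for large $N$, so any flag on $M_k$ is upheld.

If $c_{t,k}<H$, then $v_{t,k}=p_{j_t}c_{t,k}\le Hp_k$, and $M_k$ was audited and not flagged. Therefore, on $\mathcal G$,
$$c_{t,k}<H\quad\Longrightarrow\quad v_{t,k}\le p_kc_{t,k}\ \text{ and }\ b_{t,k}\le4\varepsilon p_k+3W.\tag{A.11}$$

*The main term of the risk.* Condition on the rounds, on $W$ and on $t_0,\dots,t_J$. Suppose that $\mathcal G$ holds and that the output rule finds an index $i$ for $M_k$.

If $i=0$, the variance term in (3.2) is at most $p_kc_{t_0,k}$. If $i\ge1$, then $c_{t_0,k}=H$, and the variance term is at most $4p_kJ/\varepsilon=p_kc_{t_0,k}$. In both cases, since $\Pi_kf=f$, (3.2) and (A.11) bound the conditional expectation of $\|\Pi_kP_{t_i}y^{(i)}-f\|_k^2$ by
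$$p_kc_{t_0,k}+4\varepsilon p_k+3W.$$
By Lemmas 4 and 5, this bound has expectation at most $(1+19\varepsilon)p_k$.

*The exceptional events.* By Lemma 5, at least half of the rounds have $c_{t,k}\le4$. So no index is found with probability at most $2^{-J}\le N^{-5}$.

Suppose that $f$ lies in the ball around $\tilde f_k$. Then projecting onto the ball does not increase the loss, and the loss is at most $4N^4$. The event $\mathcal G^c$ and the event that no index is found therefore contribute $o(1)$.

If $f$ lies outside the ball, the loss is at most $4\|\tilde f_k-f\|_k^4/N^4$. Since $\|\tilde f_k-f\|_k^2$ is distributed as $(K/\varepsilon)\chi^2_{p_k}$, this case contributes $O(1)=o(p_k)$.

Finally, $\xi_l\ge(1-\varepsilon)\xi_l^*$ in both versions. For all $N\ge N_0(\varepsilon)$ we conclude that
$$\sup_{f\in V_k}\mathbb E_f\|\hat f_k-f\|_{\xi_k^*}^2\le\frac{1+20\varepsilon}{1-\varepsilon}\,p_k .\tag{A.12}$$

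*The total size.* The following bounds hold for all data, including the case where the true model was removed at the start.

* The final stage has size $1+2\varepsilon$.
* The selection and pilot samples have total size $2\varepsilon+O(L^7S_1)$.
* The free audits have total size at most $TL^{16}(1+4L)S_1=O(L^{19}S_1)$.
* There are at most $2L$ groups, so the hybrid audits have total size at most $60S_{1/2}/\varepsilon+2/L+2L^8S_1$.

Now let $S_1$ and $S_{1/2}$ refer to the full list again, which can only increase them. There are at most $L^{20}S_1$ removed models. Each uses size one and has risk $p_l$ when it is true, so (A.12) holds for these models too.

After enlarging $N_0(\varepsilon)$, the total size is at most $1+5\varepsilon+2L^{20}S_1$ in the free version. The hybrid version needs at most $60S_{1/2}/\varepsilon$ more, and it samples only from mixtures of the $\xi_l^*$.

Take $N=\max\{\bar p,N_0(\varepsilon)\}$. Since $\bar p\ge2$, the ratio $L/\log\bar p$ is bounded by a constant depending only on $\varepsilon$. By Remark 1, the price is at most the total size multiplied by $(1+20\varepsilon)/(1-\varepsilon)$. Running the algorithm with $\varepsilon/40$ in place of $\varepsilon$ gives both assertions. ∎
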